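# Weak Local Minima on an Infinite Horizon and the Curvature of the Control Set

Claude

*Autonomous unpublished manuscript*

**Preface**

On an infinite horizon, weak local optimality can refer to a uniform tube around the trajectory or to an exponentially expanding one. This paper asks what optimality in the uniform tube implies at infinity, and how many such minima there are.

Suppose that the dynamics is uniformly fully actuated and has bounded $\alpha$-Hölder derivatives, that the cost and its gradient are integrably bounded, and that the convex control set has an $\alpha$-Hölder normal. Then every weak local minimum has an adjoint with $\int_0^\infty(1+|p|)^{-\alpha}dt=\infty$. No contraction or stability condition is needed. The result is sharp, and a corner of the control set permits exponential growth.

For three classes of strictly convex problems with controllable autonomous linear dynamics, compact strictly convex control set and dominating discount, we determine all local minima. They form a compact connected set, whose dimension we compute. For a fully actuated chain of $n$ integrators with controls in the $\ell_q$ unit ball, $1<q\le2$, the dimension is $\min\{n-1,\lfloor q/(q-1)\rfloor\}$ for the uniform tube and $0$ for every exponentially expanding tube.

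**Contents.** 1. Weak local minima and the choice of the weight. 2. The problem. 3. A weak optimality principle in the uniform tube. 4. The linear-convex problem. 5. Remarks. A. Auxiliary results.

## 1 Weak local minima and the choice of the weight

Models of economic growth are posed on an infinite horizon so that no terminal date has to be chosen. In return, a boundary condition is lost. Halkin [6] showed that the maximum principle survives, but that the adjoint need not tend to zero.

Several replacements are known. Michel [13] obtains $p(t)\to0$ when velocities in all directions remain available along the optimal trajectory. Smirnov [15] formulates transversality through Lyapunov exponents. Aseev & Kryazhimskii [1] and Aseev & Veliov [2] obtain an explicit adjoint under conditions of dominating discount type. Khlopin [10] proves $\liminf|p(t)|=0$ when the adjoint is Lyapunov stable. In [11] he removes asymptotic assumptions for overtaking optimality and describes $p(0)$ by limiting gradients of the cost.

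Tauchnitz [16], following the weighted approach of Pickenhain (see [14]), studies weak local minima by means of a weight $\nu(t)=e^{-at}$. Under a contraction condition on $\varphi_x$ he derives the "natural" transversality condition $|p(t)|^2\nu^{-1}(t)\to0$. His minima are defined in the uniform tube, whereas his variations fill the expanding tube $\nu(t)|x-x_*(t)|\le\varepsilon$. He observes that the second tube contains the first. This raises the question treated here: *which additional minima does the uniform tube admit, and what condition at infinity describes them?*

The answer involves the curvature of the control set. For fully actuated systems with a smooth control set, Section 3 gives a sharp growth condition on the adjoint. It requires neither stability nor Lyapunov regularity of the linearization, and the drift may be much stronger than the control. For three classes of linear-convex problems, Section 4 gives necessary and sufficient conditions and counts the minima. To our knowledge, both the growth condition and the dimension formulas are new. The family of weakly overtaking optima in [11, Example 5.3] has a different origin, namely an oscillating cost integral. All our cost integrals converge absolutely.

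## 2 The problem

We consider

$$J(x,u)=\int_0^\infty\omega(t)f(t,x(t),u(t))\,dt\to\inf,\tag{2.1}$$

$$\dot x(t)=\varphi(t,x(t),u(t)),\qquad x(0)=x_0\in\mathbb R^n,\tag{2.2}$$

$$u(t)\in U\subseteq\mathbb R^m,\qquad U\text{ nonempty, closed and convex}.\tag{2.3}$$

Here $\omega\in L_1(\mathbb R_+,\mathbb R_+)$, and $f,\varphi$ are measurable in $t$ and continuous in $(x,u)$. A process is *admissible* if $u\in L_\infty(\mathbb R_+,U)$, $x$ solves (2.2) on $\mathbb R_+$, and the integrand in (2.1) is integrable.

Let $b\ge0$. An admissible process $(x_*,u_*)$ is a *$b$-local minimum* if, for some $\varepsilon>0$, it minimizes $J$ among the admissible processes with

$$\sup_{t\ge0}e^{-bt}|x(t)-x_*(t)|\le\varepsilon,\qquad\|u-u_*\|_{L_\infty}\le\varepsilon.$$

A *weak local minimum* is a $0$-local minimum.

Along $(x_*,u_*)$ we write $A(t)=\varphi_x$ and $B(t)=\varphi_u$, and we omit the arguments of $f_x,f_u$. Fix $\alpha\in(0,1]$. For some $\gamma,c_0,C_0>0$ and the tube $U_\gamma=\{(t,x,u):|x-x_*(t)|\le\gamma,\ |u-u_*(t)|\le\gamma\}$, we use the following assumptions.

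- **(A₁)** On $U_\gamma$, the maps $f,\varphi$ are $C^1$ in $(x,u)$, and $|f|+|f_x|+|f_u|\le L(t)$ with $\ell:=\omega L\in L_1$. The derivatives $\varphi_x,\varphi_u$ are bounded by $C_0$ and are $\alpha$-Hölder in $(x,u)$ with constant $C_0$.
- **(A₂)** $|B(t)^T\xi|\ge c_0|\xi|$ for all $\xi\in\mathbb R^n$ and almost all $t$.
- **(A₃)** Each $u\in\partial U$ has exactly one outer unit normal $\mathbf n(u)$, and $|\mathbf n(u)-\mathbf n(v)|\le C_0|u-v|^\alpha$.

Let $P_U$ be the metric projection onto $U$ and $N_U(u)$ the normal cone. From (A₃) we need the estimate

$$|P_U(u+w)-u-w|\le C_0|w|^{1+\alpha}\qquad(u\in\partial U,\ w\perp\mathbf n(u)).\tag{2.4}$$

To verify it, suppose that $v=P_U(u+w)\ne u+w$. Then $|v-u|\le|w|$ and

$$|u+w-v|=\langle\mathbf n(v),u+w-v\rangle\le\langle\mathbf n(v)-\mathbf n(u),w\rangle.$$

Below, $c$ and $C$ denote positive constants that may change from line to line.

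## 3 A weak optimality principle in the uniform tube

### 3.1 Necessary optimality conditions

The Pontryagin function is $H=\langle p,\varphi\rangle-\lambda_0\omega f$. A *multiplier* is a nonzero pair $(\lambda_0,p(\cdot))$, with $\lambda_0\ge0$ and $p$ locally absolutely continuous, such that almost everywhere

$$\dot p=-A^Tp+\lambda_0\omega f_x,\tag{3.1}$$

$$h:=H_u=B^Tp-\lambda_0\omega f_u\in N_U(u_*(t)).\tag{3.2}$$

**Theorem 3.1.** *Let $(x_*,u_*)$ be a weak local minimum satisfying (A₁)–(A₃). Then it has a multiplier with*

$$\int_0^\infty\frac{dt}{(1+|p(t)|)^\alpha}=\infty.\tag{3.3}$$

*If some multiplier violates (3.3), then there is also a normal multiplier $(1,\hat p)$ with $\liminf_{t\to\infty}|\hat p(t)|=0$.*

For global minima, the same construction gives decay at every positive discount rate.

**Theorem 3.2.** *Let $(x_*,u_*)$ be a global minimum satisfying (A₁)–(A₃), with $\omega(t)=e^{-\varrho t}$, $\varrho>0$, and constant $L$. Let $f$ be bounded on $\mathbb R_+\times\mathbb R^n\times U$. Suppose that every initial value problem for $\dot x=\varphi(t,x,u_*(t))$ has a solution for all later times. Then for each $\sigma\in(0,\varrho)$ there is a multiplier with*

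$$\liminf_{t\to\infty}e^{\sigma t}|p(t)|=0.$$

**Remark 3.3.** Condition (3.3) is a completeness condition. For $\dot x=\varphi_0(t,x)+u$, $|u|\le1$, with smooth $\varphi_0$, the extremals with $\lambda_0=0$ are null geodesics of $-dt^2+|dx-\varphi_0\,dt|^2$, and $\int dt/|p|$ is an affine parameter. A geometric precursor of our argument is the deformation of an incomplete closed null geodesic into a timelike curve in Hawking & Ellis [7, Proposition 6.4.4]. □

**Example 3.4.** Condition (3.3) is sharp. Let $\pi>0$ be any $C^1$ function with $\dot\pi/\pi$ bounded and $\int_0^\infty(1+\pi)^{-\alpha}dt=\infty$. Put $u_*=0$ on $[0,1]$ and $u_*=1$ afterwards, and consider

$$J=\int_0^1\pi u\,dt\to\inf,\qquad\dot x=-\frac{\dot\pi}{\pi}x-|x|^{1+\alpha}+u-u_*(t),\quad x(0)=0,\quad|u|\le1.$$

The function $\mu=-\pi x$ satisfies $\dot\mu=\pi^{-\alpha}|\mu|^{1+\alpha}-\pi(u-u_*)$. If $J<0$, then $\mu(1)>0$ and $\dot\mu\ge\pi^{-\alpha}\mu^{1+\alpha}$ for $t\ge1$, so $\mu$ blows up in finite time. Hence $(0,u_*)$ is optimal, and it satisfies (A₁)–(A₃). Condition (3.2) on $[0,1]$ and equation (3.1) force $p=\lambda_0\pi$ on $\mathbb R_+$. □

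### 3.2 Proof of the necessary optimality conditions

The first step is Halkin's truncation argument [6], applied to weak variations.

**Lemma 3.5.** *Under (A₁), every weak local minimum has a multiplier.*

**Proof.** Take finitely many intervals $I_i\subset[0,T]$ and points $v_i\in U$, and put $u_\tau=u_*+\sum_i\tau_i\chi_{I_i}(v_i-u_*)$. The endpoint $x_\tau(T)$ and the cost on $[0,T]$ are $C^1$ near $\tau=0$. If $\tau\ge0$ is small and $x_\tau(T)=x_*(T)$, continuation by $(x_*,u_*)$ gives an admissible process uniformly close to $(x_*,u_*)$.

Theorem A.1 therefore supplies $(\lambda_0,\mu)\ne0$. Solving (3.1) with $p(T)=\mu$ turns its conclusion into

$$\int_{I_i}\langle h,v_i-u_*\rangle\,dt\le0\qquad\text{for all }i.$$

The unit vectors $(\lambda_0,p(0))$ with $\lambda_0\ge0$ that satisfy such a finite system form a nonempty compact set. By the finite intersection property, one of them works for all bounded intervals and all $v\in U$. Lebesgue differentiation, for a countable dense set of $v$, gives (3.2). ∎

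The next lemma is the main step. It uses controls tangent to $\partial U$ to make every direction of the linearized system contract at least like $1/|p|$.

**Lemma 3.6.** *Assume (A₁) and (A₂). Let $\sigma\ge0$ and $e^{\sigma t}\ell\in L_1$, and let $(\lambda_0,p)$ be a multiplier with $\liminf_{t\to\infty} e^{\sigma t}|p(t)|>0$. Choose $T_0$ with $p\ne0$ on $[T_0,\infty)$, and put $\pi(t)=|p(\max\{t,T_0\})|$. Then there are a bounded measurable matrix function $K$ and a nonnegative $\beta\in L_1$ such that, for almost every $t$:*

*(a) either $K(t)=0$, or $h(t)\ne0$ and $h(t)^TK(t)=0$;*

*(b) $\langle(A+BK)\xi,\xi\rangle\le(\beta-\dot\pi/\pi)|\xi|^2$ for all $\xi\in\mathbb R^n$.*

**Proof.** We have $\pi\ge ce^{-\sigma t}$, so $\ell/\pi\in L_1$. On $[0,T_0]$ take $K=0$ and $\beta=C_0$. For $t>T_0$ put

$$\theta=p/\pi,\qquad\tilde A=A-\langle A\theta,\theta\rangle\mathrm{Id},\qquad S=\theta\theta^T\tilde A-\tilde A^T\theta\theta^T.$$

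The matrix $S$ is skew-symmetric. Since $\theta^T\tilde A\theta=0$, we also have $\theta^TS=\theta^T\tilde A$. The matrix $K_0=B^T(BB^T)^{-1}(S-\tilde A)$ is bounded by (A₁) and (A₂), and

$$A+BK_0=S+\langle A\theta,\theta\rangle\mathrm{Id},\qquad p^TBK_0=0.$$

Where $\lambda_0\ell\le c_0\pi/2$, we have $|h|\ge c_0\pi/2$ and set $K=K_0-hh^TK_0/|h|^2$. Since $h^TK_0=-\lambda_0\omega f_u^TK_0$, this gives $\|K-K_0\|\le C\ell/\pi$. Elsewhere we set $K=0$. The same estimate holds there, because $\ell/\pi$ is bounded below. Thus $K$ is bounded and (a) holds.

Finally, (3.1) gives $|\dot\pi/\pi+\langle A\theta,\theta\rangle|\le\lambda_0\ell/\pi$. This proves (b), with $\beta=C\ell/\pi$ for $t>T_0$. ∎

**Proof of Theorems 3.1 and 3.2.** By (3.1) and Gronwall's inequality, $1+|p(t)|\le C(1+|p(s)|)$ for $|t-s|\le1$. Hence a multiplier violating (3.3) has $|p(t)|\to\infty$. In particular, $\liminf|p|=0$ implies (3.3).

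By Lemma 3.5, it suffices to start from a multiplier violating the asserted condition and to construct a multiplier $(1,\hat p)$ with $\liminf e^{\sigma t}|\hat p(t)|=0$. Here $\sigma=0$ in Theorem 3.1. In both theorems Lemma 3.6 applies.

*Step 1: the candidate.* By (b), the transition matrix of $A+BK$ satisfies $\|\Phi(t,s)\|\le C\pi(s)/\pi(t)$ for $t\ge s$. Define

$$\hat p(s)=-\int_s^\infty\omega(t)\Phi(t,s)^T(f_x+K^Tf_u)(t)\,dt,\qquad\hat h=B^T\hat p-\omega f_u.$$

This is the explicit formula of [1, 2] for the closed-loop system. The integral converges absolutely, and

$$\dot{\hat p}=-A^T\hat p+\omega f_x-K^T\hat h,\qquad|\hat p(s)|\le C\pi(s)\int_s^\infty\frac{\ell}{\pi}\,dt.\tag{3.4}$$

Choose $t_j\ge j$ with $e^{\sigma t_j}\pi(t_j)\le2\inf_{t\ge j}e^{\sigma t}\pi(t)$. Then

$$e^{\sigma t_j}|\hat p(t_j)|\le2C\int_j^\infty e^{\sigma t}\ell\,dt\to0.$$

It remains to prove that $\hat h\in N_U(u_*)$ almost everywhere. Indeed, wherever $K\ne0$, this cone is the ray through $h$. So (a) will give $K^T\hat h=0$, and (3.4) will reduce to (3.1).

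*Step 2: comparison processes.* Fix $v\in U$ and an interval $I\subset[0,T]$, and put $w=\chi_I(v-u_*)$. Solve (2.2) with the $U$-valued feedback

$$u_\varepsilon=(1-\varepsilon\chi_I)P_U(u_*+K\xi_\varepsilon)+\varepsilon\chi_Iv,\qquad\xi_\varepsilon=x_\varepsilon-x_*.$$

For a sufficiently small $\gamma_1>0$ and small $\varepsilon>0$, the closed-loop equation is Lipschitz on $|\xi_\varepsilon|\le\gamma_1$, and its arguments lie in $U_\gamma$. By (a), (2.4) and (A₁),

$$u_\varepsilon-u_*=K\xi_\varepsilon+\varepsilon w+r_1,\qquad\dot\xi_\varepsilon=(A+BK)\xi_\varepsilon+\varepsilon Bw+r_2,\tag{3.5}$$

where $|r_1|+|r_2|\le C(|\xi_\varepsilon|+\varepsilon\chi_I)^{1+\alpha}$. Gronwall's inequality shows that, uniformly on bounded intervals,

$$\xi_\varepsilon(t)/\varepsilon\to y(t):=\int_0^t\Phi(t,s)B(s)w(s)\,ds.$$

For $t\ge T$, property (b) gives

$$\frac d{dt}\big(\pi|\xi_\varepsilon|\big)\le\big(\beta+C|\xi_\varepsilon|^\alpha\big)\,\pi|\xi_\varepsilon|.\tag{3.6}$$

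Consequently there is a constant $C_1$, independent of $\varepsilon$, such that

$$|\xi_\varepsilon(t)|\le C_1\varepsilon/\pi(t)\tag{3.7}$$

as long as $|\xi_\varepsilon|\le\gamma_1$ and $\int_0^t|\xi_\varepsilon|^\alpha ds\le1$. By continuation, the solution exists and satisfies (3.7) up to any time $T_\varepsilon\le\infty$ with

$$\sup_{t<T_\varepsilon}\frac{C_1\varepsilon}{\pi(t)}\le\frac{\gamma_1}2,\qquad\int_0^{T_\varepsilon}\Big(\frac{C_1\varepsilon}{\pi}\Big)^\alpha dt\le\frac12.$$

In Theorem 3.1 we have $\pi\ge c$ and $\pi^{-\alpha}\in L_1$. We can therefore take $T_\varepsilon=\infty$ for small $\varepsilon$. The process is admissible and converges uniformly to $(x_*,u_*)$.

In Theorem 3.2 we have $\pi\ge ce^{-\sigma t}$, and we can take $e^{\sigma T_\varepsilon}=c_1/\varepsilon$ with a small fixed $c_1>0$. After $T_\varepsilon$ we continue with the control $u_*$. This part contributes $O(e^{-\varrho T_\varepsilon})=O(\varepsilon^{\varrho/\sigma})=o(\varepsilon)$ to the difference of the costs.

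*Step 3: the variational inequality.* In both cases $J(x_\varepsilon,u_\varepsilon)\ge J(x_*,u_*)$ for small $\varepsilon$. On $[0,T_\varepsilon)$, the difference quotient of the integrands is bounded by $C(\ell+\ell/\pi)$, by (3.5) and (3.7). Dominated convergence and Fubini's theorem yield

$$0\le\int_0^\infty\omega\big(\langle f_x+K^Tf_u,y\rangle+\langle f_u,w\rangle\big)dt=-\int_I\langle\hat h,v-u_*\rangle\,dt.$$

Since $I$ and $v$ are arbitrary, $\hat h\in N_U(u_*)$ almost everywhere. ∎

### 3.3 On control sets with corners

**Theorem 3.7.** *Let $m=n$, and let $U$ be compact and convex with nonempty interior. The following are equivalent.*

*(i) Every boundary point of $U$ has only one outer unit normal.*

*(ii) In every problem with control set $U$, each weak local minimum satisfying (A₁) and (A₂) has a multiplier with $\liminf_{t\to\infty}t^{-1}\log(1+|p(t)|)=0$.*

**Proof.** Assume (i). Then $\mathbf n$ is uniformly continuous, so (2.4) holds with a uniform $o(|w|)$ on the right. If the multiplier of Lemma 3.5 violates (ii), then Lemma 3.6 applies with $\sigma=0$, and $\pi(t)\ge ce^{\delta t}$ for some $\delta>0$.

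The remainders in (3.5) are now uniformly $o(|\xi_\varepsilon|+\varepsilon\chi_I)$. For small $\gamma_1$, inequality (3.6) therefore holds with $\delta$ in place of $C|\xi_\varepsilon|^\alpha$. Hence $|\xi_\varepsilon(t)|\le C\varepsilon e^{\delta t}/\pi(t)\le C\varepsilon$ on $\mathbb R_+$. Steps 1 and 3 apply as before and give a multiplier with $\liminf|\hat p|=0$.

Conversely, let $u^\circ\in\partial U$ have two distinct outer unit normals $\mathbf n_1,\mathbf n_2$. They are linearly independent, since $U$ has interior points. Choose an invertible $B$ whose first two rows are $\mathbf n_1^T,\mathbf n_2^T$, and put

$$\pi_{1,2}(t)=\exp\big(t\pm2t\sin\log(1+t)\big),\qquad A=-\operatorname{diag}(\dot\pi_1/\pi_1,\dot\pi_2/\pi_2,0,\dots,0).$$

Then $A$ is bounded, $\liminf\pi_i=0$ for $i=1,2$, and $\max\{\pi_1,\pi_2\}\ge e^t$. Let $u_*$ be a fixed interior point of $U$ on $[0,1]$ and equal to $u^\circ$ afterwards. Consider

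$$J=\int_0^1\langle\pi_1\mathbf n_1+\pi_2\mathbf n_2,u-u_*\rangle\,dt,\qquad\dot x=Ax+B(u-u_*),\quad x(0)=0.$$

We have $J=\pi_1(1)x_1(1)+\pi_2(1)x_2(1)$, and $\pi_ix_i$ is nonincreasing on $[1,\infty)$. If $x$ is bounded, then $\pi_ix_i$ tends to zero along a sequence, so $J\ge0$. Thus $(0,u_*)$ is a weak local minimum. Condition (3.2) on $[0,1]$ forces $p=\lambda_0(\pi_1,\pi_2,0,\dots,0)$ with $\lambda_0>0$, and (ii) fails. ∎

## 4 The linear-convex problem

Now let $\varphi=Ax+Bu$ with constant matrices. We assume the following.

- **(B₁)** The pair $(A,B)$ is controllable. The set $U$ is compact with nonempty interior, and every nonzero linear form has exactly one maximizer on $U$.
- **(B₂)** We have $\omega>0$ almost everywhere. The function $f(t,\cdot,\cdot)$ is $C^1$ and convex, and it is strictly convex on every segment along which $u$ is not constant.
- **(B₃)** There is a number $a>0$, larger than the real parts of all eigenvalues of $A$, with the following property. For each $R>0$ there is a function $L$ with $\omega L\in L_1$ such that $|f|+|f_u|+e^{at}|f_x|\le L(t)$ whenever $|x|\le Re^{at}$ and $|u|\le R$.

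For example, $f=\frac12|u|^2$ is allowed with any positive $\omega\in L_1$. So is $f=\frac12(|x|^2+|u|^2)$ with $\omega=e^{-\varrho t}$ and $\varrho>2a$.

Give $\mathscr U=L_\infty(\mathbb R_+,U)$ the weak* topology, in which it is compact and metrizable. The trajectories satisfy $|x_u(t)|\le Ce^{at}$ uniformly in $u\in\mathscr U$, so every control is admissible. Write $J(u)$ for its cost. With derivatives evaluated along $(x_u,u)$, put

$$p_u(t)=-\int_t^\infty\omega(s)e^{A^T(s-t)}f_x\,ds,\qquad G_u=\omega f_u-B^Tp_u.$$

Then $|p_u(t)|\le Ce^{-at}$, and all $G_u$ have a common majorant $\ell_1\in L_1$. Convexity and Fubini's theorem give

$$J(v)>J(u)+\int_0^\infty\langle G_u,v-u\rangle\,dt\qquad(v\ne u).\tag{4.1}$$

The integral is the derivative of $J$ at $u$ in the direction $v-u$. In particular, $J$ is strictly convex and weak* lower semicontinuous.

Put $z_\zeta(t)=e^{-A^Tt}\zeta$. The solutions of (3.1) are $p=\lambda_0p_u+z_\zeta$, and (3.2) becomes

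$$h=B^Tz_\zeta-\lambda_0G_u\in N_U(u(t))\quad\text{almost everywhere}.\tag{4.2}$$

Let $E_b=\{\xi:\sup_{t\ge0}e^{-bt}|e^{At}\xi|<\infty\}$. Let $n_b$ be the number of eigenvalues with real part greater than $b$, counted with multiplicity. Let $s_1,s_2,\dots$ be the sizes of the complex Jordan blocks whose eigenvalues have real part $b$. We treat three cases.

| Case | Assumptions | $k$ |
|---|---|---|
| I | $b>0$, or $m=1$, or all $s_j=1$ | $n_b+\sum_j(s_j-1)$ |
| II | $b=0$, $B=\mathrm{Id}$, $U$ the Euclidean unit ball | $n_0+\sum_j\min\{s_j-1,2\}$ |
| III | $b=0$, $B=\mathrm{Id}$, $Ax=(x_2,\dots,x_n,0)$, $U$ the $\ell_q$ unit ball, $1<q\le2$ | $\min\{n-1,\lfloor q/(q-1)\rfloor\}$ |

In Case I let $Z=E_b^\perp$. In Case II put $q=2$. In Cases II and III let $\alpha=q-1$ and

$$Z=\Big\{\zeta\in E_0^\perp:\int_0^\infty(1+|z_\zeta(t)|)^{-\alpha}dt=\infty\Big\}.$$

For $\zeta\in E_0^\perp$, the Jordan form shows that either $z_\zeta$ decays exponentially, or $|z_\zeta(t)|\asymp t^d$ for an integer $d\ge0$. A block of size $s$ on the imaginary axis contributes the degrees $0,\dots,s-2$. The integral condition retains those with $\alpha d\le1$. Thus $Z$ is a subspace of dimension $k$ in all three cases.

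**Theorem 4.1.** *Assume (B₁)–(B₃) and one of Cases I–III.*

*(a) A control $u$ is a $b$-local minimum if and only if (4.2) holds for some nonzero $(\lambda_0,\zeta)\in\mathbb R_+\times Z$.*

*(b) Each such $u$ satisfies $J(v)>J(u)$ for all $v\ne u$ with $\sup_te^{-bt}|x_v(t)-x_u(t)|<\infty$.*

*(c) The set $\mathscr M_b\subset\mathscr U$ of $b$-local minima is compact and connected, and its covering dimension is $k$. Exactly one of its elements is a global minimum.*

**Example 4.2.** Take a chain of ten integrators with cost $\frac12\int_0^\infty e^{-t}|u|^2dt$. With one input in $[-1,1]$, acting on the last coordinate, the weak local minima form a set of dimension $9$. With an input on every coordinate, the dimension is $2$ for the Euclidean ball, $3$ for the $\ell_{3/2}$ ball and $5$ for the $\ell_{5/4}$ ball. For every $b>0$, each of these problems has only one $b$-local minimum. □

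### 4.1 The family of extremals

**Lemma 4.3.** *Assume (B₁)–(B₃). For every nonzero $(\lambda_0,\zeta)\in\mathbb R_+\times\mathbb R^n$, exactly one control $u=\Psi(\lambda_0,\zeta)$ satisfies (4.2). The map $\Psi$ is continuous, and $\Psi(1,0)$ is the unique global minimum.*

**Proof.** Put $\Gamma(t,v)=\max_{v'\in U}\langle B^Tz_\zeta(t),v'-v\rangle$, which is nonnegative on $U$, and

$$F(u)=\lambda_0J(u)+\int_0^\infty\Gamma(t,u(t))\,dt.$$

The functional $F$ is lower semicontinuous. It is finite at a control that maximizes $\langle B^Tz_\zeta(t),\cdot\rangle$ pointwise. Hence it has a minimizer. For $\lambda_0>0$ the minimizer is unique by strict convexity. For $\lambda_0=0$ it is unique by (B₁), since the analytic function $B^Tz_\zeta$ is not identically zero.

Variations on bounded intervals show that the minimizer satisfies (4.2). Conversely, (4.2) says that $\Gamma(t,u)\le\Gamma(t,v)+\lambda_0\langle G_u,v-u\rangle$. Integration and (4.1) then give $F(u)\le F(v)$.

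For continuity, let $(\lambda_0^j,\zeta^j)\to(\lambda_0,\zeta)\ne0$, and suppose that the corresponding minimizers $u^j$ converge to $u$. Given $v\in\mathscr U$, compare $u^j$ with the control equal to $v$ on $[0,T]$ and to $u^j$ afterwards. This gives

$$\lambda_0^jJ(u^j)+\int_0^T\Gamma_j(t,u^j)\,dt\le\lambda_0^jJ(v)+\int_0^T\Gamma_j(t,v)\,dt+C\int_T^\infty\ell_1\,dt.$$

Letting $j\to\infty$ and then $T\to\infty$ yields $F(u)\le F(v)$. So $u=\Psi(\lambda_0,\zeta)$, and compactness of $\mathscr U$ proves continuity. ∎

### 4.2 Proof of the necessary optimality conditions

Let $u\in\mathscr M_b$, and let $\Pi$ be the orthogonal projection onto $E_b^\perp$. Consider the convex set of all points

$$\Big(r+\int_0^\infty\langle G_u,v-u\rangle\,dt,\ \Pi\int_0^\infty e^{-At}B(v-u)\,dt\Big)\in\mathbb R\times E_b^\perp,$$

where $r>0$ and $v\in\mathscr U$ agrees with $u$ for large $t$.

This set does not contain the origin. Otherwise, some descent direction $v-u$ would satisfy $x_v(t)-x_u(t)=e^{At}\xi$ for large $t$, with $\xi\in E_b$. The controls $u+\varepsilon(v-u)$ would then contradict $b$-local optimality.

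Finite-dimensional separation gives a nonzero $(\lambda_0,\zeta)\in\mathbb R_+\times E_b^\perp$ with $\int_0^\infty\langle B^Tz_\zeta-\lambda_0G_u,v-u\rangle\,dt\le0$ for all these $v$. This implies (4.2) and settles necessity in Case I.

In Cases II and III, assumptions (A₁)–(A₃) hold with $\alpha=q-1$. If $\zeta\notin Z$, the multiplier just found violates (3.3). Theorem 3.1 then gives a multiplier $(1,p_u+z_{\hat\zeta})$ with $\liminf|z_{\hat\zeta}|=0$. The identity $\langle\hat\zeta,\xi\rangle=\langle z_{\hat\zeta}(t),e^{At}\xi\rangle$ shows that $\hat\zeta\in E_0^\perp$. Hence $z_{\hat\zeta}$ decays exponentially, and $\hat\zeta\in Z$. ∎

### 4.3 Sufficient conditions after Mangasarian

We prove Theorem 4.1(b) for every control satisfying (4.2) with $\zeta\in Z$. This also completes (a). Mangasarian's argument [12] leaves a boundary term. Since the adjoint may be unbounded, the main task is to determine the sign of that term.

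Let $u=\Psi(\lambda_0,\zeta)$ and $z=z_\zeta$. Take $v\in\mathscr U$, put $w=v-u$ and $y=x_v-x_u$, and suppose that $e^{-bt}y$ is bounded. Define

$$D(t)=-\int_0^t\langle h,w\rangle\,ds,\qquad M(t)=-\langle z(t),y(t)\rangle=D(t)-\lambda_0\int_0^t\langle G_u,w\rangle\,ds.\tag{4.3}$$

By (4.2), $D$ is nondecreasing, so $M(\infty)\in(-\infty,\infty]$ exists. It suffices to prove

$$M(\infty)\le0.\tag{4.4}$$

Indeed, (4.4) gives $0\le D(\infty)\le\lambda_0\int_0^\infty\langle G_u,w\rangle\,dt$. For $\lambda_0>0$ the assertion then follows from (4.1). For $\lambda_0=0$ we obtain $D\equiv0$, and (B₁) forces $v=u$.

*Case I with $b>0$, or with $b=0$ and all $s_j=1$.* Let $P$ be the spectral projection for the eigenvalues with positive real part. Then $\ker P\subset E_b$. The vector $\xi=\int_0^\infty e^{-At}PBw\,dt$ satisfies

$$e^{At}\xi=Py(t)+\int_t^\infty e^{A(t-s)}PBw(s)\,ds.$$

The last term is bounded, so $\xi\in E_b$. Therefore $M(\infty)=-\langle\zeta,\xi\rangle=0$.

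In the remaining cases $b=0$, so $y$ is bounded. Fix $0\le\kappa\in C_c^\infty(1,2)$ with integral $1$, and put $\kappa_T(t)=T^{-1}\kappa(t/T)$.

*Case I with $b=0$ and $m=1$.* Let $Q$ be the characteristic polynomial of $A$. In controller canonical form, the first coordinate $\eta$ of $y$ is bounded and solves $Q(\partial_t)\eta=w$ with zero initial data. Put $g=B^Tz$ and $\Theta_T(t)=\int_t^\infty\kappa_T\,ds$. Integration by parts gives

$$\int_0^\infty\kappa_TM\,dt=-\int_0^\infty\Theta_Tgw\,dt=-\int_0^\infty\eta\;Q(-\partial_t)(\Theta_Tg)\,dt.$$

Since $Q(-\partial_t)g=0$, the last integrand is supported in $[T,2T]$.

Because $\zeta\perp E_0$, the function $g$ is a sum of terms $g_\lambda(t)e^{-\lambda t}$ with polynomials $g_\lambda$ and $\operatorname{Re}\lambda\ge0$. For an imaginary eigenvalue of multiplicity $s$, we have $\deg g_\lambda\le s-2$. The operator $Q(-\partial_t)$ contains the factor $(\partial_t+\lambda)^s$, and all derivatives of $\Theta_Tg_\lambda$ of order at least $s$ are $O(T^{-2})$. The terms with $\operatorname{Re}\lambda>0$ are exponentially small. Thus $\int\kappa_TM\,dt=O(T^{-1})$, and $M(\infty)=0$.

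*Cases II and III.* If $z$ decays, (4.4) is immediate. Otherwise $|z(t)|\asymp t^d$ with $\alpha d\le1$. Put $w'=w$ in Case II and $w'=(w_1,\dots,w_{n-1})$ in Case III, and set $W(t)=t^d|w'(t)|$.

We first bound an average of $M$ by an average of $W$. In a Jordan block of size $s$ with imaginary eigenvalue $\lambda$, let $\eta_j$ and $\tilde w_j$ be the coordinates of $e^{-\lambda t}y$ and $e^{-\lambda t}w$. The $\eta_j$ are bounded, and $\dot\eta_j=\eta_{j+1}+\tilde w_j$ for $j<s$.

Now $M=-\langle\zeta,e^{-At}y\rangle$, and $\zeta$ annihilates the stable subspace and the eigenvector of each such block. Up to an exponentially small term, $M$ is therefore a linear combination of functions $t^i\eta_j$ with $i\le d$ and $j\ge i+2$. Apply

$$\int\psi\,\eta_j\,dt=-\int\dot\psi\,\eta_{j-1}\,dt-\int\psi\,\tilde w_{j-1}\,dt$$

successively $i+1$ times, starting with $\psi=t^i\kappa_T$. Since $\psi^{(l)}=O(T^{i-1-l})$, we obtain

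$$\int_0^\infty\kappa_TM\,dt\le\frac CT+\frac CT\int_T^{2T}W\,dt.\tag{4.5}$$

Next we use the curvature of $U$ to bound $W$ in terms of $\dot D$. Let $\mathcal N=\{t:\lambda_0|G_u(t)|>t^{d-1}\}$. Since $w$ is bounded, this set contributes at most $C\int_T^{2T}\ell_1\,dt=o(1)$ to the right side of (4.5). For large $t\notin\mathcal N$ we have $h=z+O(t^{d-1})$ and $|h|\ge ct^d$. We claim that at almost all these times

$$\dot D(t)\ge\frac ct\min\{W^2,W^q\}.\tag{4.6}$$

In Case II, $u=h/|h|$ and $|u+w|\le1$. Hence $\dot D\ge\frac12|h||w|^2\ge ct^{-d}W^2$, which proves (4.6) because $d\le1$.

In Case III, $\|u\|_q=1$ and $h_j=\|h\|_{q/(q-1)}|u_j|^{q-1}\operatorname{sgn}u_j$. For $j<n$ we have $h_j=O(t^{d-1})$, so $|u_j|\le Ct^{-1/\alpha}\le Ct^{-d}$. Taylor's formula gives

$$|u_j+w_j|^q\ge|u_j|^q+q|u_j|^{q-1}\operatorname{sgn}(u_j)\,w_j+\tfrac{q(q-1)}2w_j^2(|u_j|+|w_j|)^{q-2},$$

where the last term is zero if $w_j=0$. Summing over $j$ and using $\|u+w\|_q\le1$, we find

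$$\dot D\ge ct^d|w'|^2(t^{-d}+|w'|)^{q-2}=ct^{-\alpha d}W^2(1+W)^{q-2}.$$

This proves (4.6) because $\alpha d\le1$.

Put $\Delta(T)=D(2T)-D(T)$. By (4.3), the left side of (4.5) is at least $M(T)-o(1)$. Split the integral over $[T,2T]\setminus\mathcal N$ according to whether $W\le1$ or $W>1$. Hölder's inequality and (4.6) give

$$M(T)\le o(1)+C\big(\Delta(T)^{1/2}+\Delta(T)^{1/q}\big).$$

If $D$ is bounded, then $\Delta(T)\to0$, and (4.4) follows. If $D$ were unbounded, then $M=D+O(1)$ would give $D(T)\le CD(2T)^{1/q}$ for large $T$. Hence $D(2T)/D(T)\to\infty$, which contradicts $D(T)=M(T)+O(1)=O(T^d)$. ∎

### 4.4 The dimension of the set of minima

Theorem 4.1(c) follows from (a), Lemma 4.3 and the next lemma.

**Lemma 4.4.** *Assume (B₁)–(B₃). For any subspace $Z\subset\mathbb R^n$ of dimension $k$, the set $X=\Psi\big((\mathbb R_+\times Z)\setminus\{0\}\big)$ is compact and connected and has covering dimension $k$.*

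**Proof.** Let $\Sigma$ be the unit hemisphere in $\mathbb R_+\times Z$, which is homeomorphic to a closed $k$-ball. Since $\Psi$ is constant on rays, $X=\Psi(\Sigma)$ is compact and connected. For $k=0$ it is a point, so let $k\ge1$.

For the upper bound, note that every fibre of $\Psi$ is convex. Indeed, for fixed $u$, condition (4.2) defines a convex cone of pairs $(\lambda_0,\zeta)$. This cone contains no line, because $\Psi(0,\zeta)\ne\Psi(0,-\zeta)$.

We use Cellina's construction of approximate selections [3]. For $j\in\mathbb N$, cover $X$ by finitely many open balls of radius $1/j$ with centres $\Psi(\vartheta_i)$, $\vartheta_i\in\Sigma$. With a subordinate partition of unity $(\psi_i)$, put $g_j=\sum_i\psi_i\vartheta_i$.

If $u_j\to u$ along a subsequence, Carathéodory's theorem and continuity of $\Psi$ show that every cluster point of $g_j(u_j)$ along it lies in

$$\operatorname{conv}\big(\Sigma\cap\Psi^{-1}(u)\big)\subset\Psi^{-1}(u).$$

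By compactness, $g_j$ has no zeros for large $j$, and $\Psi\circ g_j$ converges uniformly to the identity of $X$. The diameters of the fibres of $g_j/|g_j|:X\to\Sigma$ therefore tend to zero uniformly. Theorem A.2(a) gives $\dim X\le k$.

For the lower bound, fix $u^\circ\in\operatorname{int}U$ and define the continuous map $\Lambda:X\to Z$ by

$$\langle\Lambda u,\zeta\rangle=\int_0^1\langle B^Tz_\zeta,u-u^\circ\rangle\,dt\qquad(\zeta\in Z).$$

The control $\Psi(0,\zeta)$ maximizes the integrand pointwise. By controllability, there is $\delta>0$ with $\langle\Lambda\Psi(0,\zeta),\zeta\rangle\ge\delta$ for all unit vectors $\zeta\in Z$.

Let $\tilde\Lambda:X\to Z$ be continuous with $\sup|\tilde\Lambda-\Lambda|<\delta$. The field $\zeta\mapsto\tilde\Lambda\Psi(1-|\zeta|,\zeta)$ on the unit ball of $Z$ points outward on the boundary. By Brouwer's theorem it has a zero. Theorem A.2(b) now gives $\dim X\ge k$. ∎

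## 5 Remarks

The inclusion of the uniform tube in the expanding tube makes every $b$-local minimum a weak local minimum. The converse fails, even under the contraction condition.

**Example 5.1.** In Case II take $n=3$, $Ax=(x_2,x_3,0)$ and $J=\frac12\int_0^\infty e^{-t}|u|^2dt$. Put

$$z(t)=\tfrac12(0,1,-t),\qquad u_*(t)=P_U\big(e^tz(t)\big).$$

By Theorem 4.1, $u_*$ is a strict weak local minimum, although the global minimum is $u=0$. Since $u_*$ is interior near $t=0$, every multiplier has $p=\lambda_0z$ with $\lambda_0>0$. Thus $|p(t)|\to\infty$.

All assumptions of [16, Theorem 3.1], including the contraction condition, hold here with $\nu(t)=e^{-2t}$. Its natural transversality conditions therefore require optimality in the expanding tube, where the variations of its proof are taken. Optimality in the uniform tube is not enough.

With four integrators and $z(t)=\frac12(0,1,-t,t^2/2)$, the same formula again gives an extremal with $\zeta\perp E_0$. Its multiplier is unique up to a factor and violates (3.3), so it is not a weak local minimum. □

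Assumption (A₂) cannot be replaced by uniform controllability. In the counterexample of Theorem 3.7, take $n=2$ and $U=[-1,1]$. Let $B(t)=(1,0)^T$ on the first half of each unit interval and $B(t)=(0,1)^T$ on the second half. Take $u_*=0$ on $[0,1]$, $u_*=1$ afterwards, and $J=\int_0^1\langle(\pi_1,\pi_2),B\rangle u\,dt$. The same proof gives a weak local minimum whose only adjoints are the positive multiples of $(\pi_1,\pi_2)$.

Theorem 4.1 leaves one situation open: $b=0$, several inputs and a nontrivial Jordan block on the imaginary axis, outside Cases II and III. There our results give only

$$n_0\le\dim\mathscr M_0\le n_0+\sum_j(s_j-1).$$

The lower bound follows from $\mathscr M_b\subset\mathscr M_0$ for small $b>0$. The upper bound follows from the separation argument of Section 4.2 and Lemma 4.4. Case III shows that a general formula must depend on the shape of $U$ as well as on $(A,B)$. State constraints have not been treated here.

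## A Auxiliary results

**Theorem A.1** (Fritz John rule; Mangasarian & Fromovitz [5], extending John [9]). *Let $g_0:\mathbb R^N\to\mathbb R$ and $g:\mathbb R^N\to\mathbb R^n$ be $C^1$ near $0$. Suppose that $0$ locally minimizes $g_0$ subject to $g(\tau)=g(0)$ and $\tau\ge0$. Then there is a nonzero $(\lambda_0,\mu)\in\mathbb R_+\times\mathbb R^n$ with $\partial_i(\lambda_0g_0-\langle\mu,g\rangle)(0)\ge0$ for all $i$.*

**Theorem A.2** (see [4, §1.10] and [8, Chapter VI]). *Let $X$ be a compact metric space and $k\ge1$.*

*(a) If for every $\varepsilon>0$ there is a continuous map of $X$ into a closed $k$-ball whose fibres all have diameter less than $\varepsilon$, then $\dim X\le k$.*

*(b) If $\dim X<k$, then every continuous map $X\to\mathbb R^k$ is a uniform limit of continuous maps without zeros.*
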